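\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Scb}{\bm{\mathcal{S}}}
\newcommand{\Tcb}{\bm{\mathcal{T}}}
\newcommand{\DL}{\mathbb{D}_L(\varphi)}
\newcommand{\pg}{P_{\mathrm{g}}}
\newcommand{\RS}{R_{Z_\Sigma}}
\newcommand{\Rfull}{R_{\mathrm{full}}}

\begin{document}
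\title{Hierarchical Secure Aggregation with Heterogeneous Security Constraints and Arbitrarily Correlated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure aggregation (HSA), users reach a server through relays, and the server computes the sum of their inputs. If only prescribed groups of inputs must be hidden from prescribed coalitions, much less key is needed than for hiding everything. The known savings depend on the inputs being independent and exactly uniform, because unprotected inputs are used as masks. Model updates have neither property.

We study HSA when the input distribution is unknown and arbitrarily correlated, and only lower bounds on its min-entropy are given. For every choice of clusters, protected sets and colluding sets, we determine the optimal region of communication, individual key and source key rates under vanishing leakage. The converse covers all schemes. The matching scheme is explicit, works over every finite field, and has nonlinear keys.

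Nonlinearity is essential. At any positive rate of entropy deficiency, a linear scheme needs as much key as hiding all inputs, and so does any scheme with zero leakage. Their loss can grow linearly with the number of users. For schemes of minimum message length, the same collapse under zero leakage occurs for almost every memoryless source, even when the source is known. For these sources and schemes we also give a single-letter formula for the key rate under vanishing leakage, provided every potential colluder is itself protected.
\end{abstract}

\section{Introduction}

Federated learning combines the model updates of many users~\cite{mcmahan}, and secure aggregation lets a server obtain their sum without seeing the individual updates~\cite{bonawitz}. Its information-theoretic study asks how much communication and secret randomness this takes~\cite{ZSdrop,ZSsum}. In a star network with $K$ users, hiding all inputs costs $K-1$ key symbols per input symbol~\cite{ZSsum}. In \emph{hierarchical secure aggregation} (HSA), with $U$ relays, $V$ users per relay and $t<(U-1)V$ colluders, the cost is $\max\{V+t,\min\{U+t-1,UV-1\}\}$~\cite{ZhangHSA}. Both costs grow with the network.

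Li, Zhao and Sun~\cite{LZS} showed that the cost can be far smaller if only prescribed sets of inputs are protected. Li, Zhang, Lv, Fan, Chen and Caire~\cite{source} brought such \emph{heterogeneous security constraints} to HSA. They gave key rate formulas in two regimes and bounds in a third. Decentralized and multi-server versions followed~\cite{LZC,LZHC}, and prescribed linear functions of the inputs are protected in~\cite{YS,HU}.

These works take the inputs to be independent and uniform. When all inputs are hidden, that assumption is needed only for the converse. Under heterogeneous security it is needed for security itself. As~\cite{source} points out, an unprotected input acts as a key for the protected inputs in its cluster. Many unprotected inputs are also sent in the clear. If one of them is correlated with a protected input, as updates of a common model usually are, then the scheme leaks. It is therefore unclear how much of the saving remains for realistic inputs. We ask: \emph{how much key is needed if the inputs are merely known to have a given amount of entropy?}

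Nonuniform inputs were raised as a direction in~\cite{ZSdrop}, and were studied for other models of secure computation in~\cite{LA,DPP}. Chou, Kliewer and Yener~\cite{CKY} trade key for a positive leakage rate, whereas our leakage vanishes. The closest antecedent of our question concerns a single sender. Russell and Wang~\cite{RW} and Dodis and Smith~\cite{DS} showed that a message of high min-entropy can be encrypted with a key about as long as its entropy deficiency, by adding a pad from a small-bias space~\cite{NN,AGHP}. We use their Fourier argument.

Aggregation adds two difficulties. First, the pads must sum to zero, must be stored at different rates by different users, and must keep their small bias after a coalition reveals its keys. Second, the security constraints mention only the protected inputs, so the converse has to find out what else every scheme is forced to hide.

\subsection{Summary of Contributions}
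\begin{itemize}
\item We determine the full rate region, including each user's key rate, for all security and collusion patterns and for a family of entropy guarantees ranging from uniform inputs to arbitrary inputs (Theorem~\ref{thm:1}).
\item We prove that, under any nonzero guarantee of this family, linear schemes and zero-leakage schemes gain nothing from leaving inputs unprotected (Theorem~\ref{thm:2}). For example, there are networks in which nonlinear keys need rate $3$ and linear keys need rate $K/2+1$.
\item We treat a known memoryless source at minimum message length (Theorem~\ref{thm:3}). For almost every source, zero leakage about one user forces zero leakage about all users, while vanishing leakage has a cost governed by conditional entropies.
\end{itemize}

\textit{Notation.} We write $[n]=\{1,\dots,n\}$, $W_\Ac=(W_k)_{k\in\Ac}$ and $\rho(\Ac)=\sum_{k\in\Ac}\rho_k$. The $\ell$th coordinate of $W_k$ is $W_k[\ell]$. Entropies are in $q$-ary units. The probability of guessing $X$ from $Y$ is $\pg(X|Y)=\sum_y\max_x\Pr(X=x,Y=y)$, so that $-\log_q\pg(X|Y)$ is the average min-entropy of~\cite{DORS}.

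\section{Problem Statement}

\subsection{Network Model}
The network is that of~\cite{source}. The user set $\Kc=[K]$ is divided into $U\ge2$ nonempty clusters $\Kc_1,\dots,\Kc_U$, and Relay $u$ serves $\Kc_u$. User $k$ has an input $W_k\in\F_q^L$, and $W=W_\Kc$. A dealer draws a uniform \emph{source key} $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols, independently of $W$. User $k$ receives a function $Z_k$ of $Z_\Sigma$, consisting of $L_{Z_k}$ symbols.

User $k$ sends its relay a function $X_k$ of $(W_k,Z_k)$, of $L_X$ symbols. Relay $u$ sends the server a function $Y_u$ of $X_{\Kc_u}$, of $L_Y$ symbols. The server's decoder must output $\sum_kW_k$ from $Y_{[U]}$ for every value of $W$ and $Z_\Sigma$. A scheme is \emph{linear} if all $Z_k$, $X_k$ and $Y_u$ are $\F_q$-linear functions of $(W,Z_\Sigma)$.

It is convenient to add an index $0$, which is not a user, with
\[
W_0=-\sum_{k\in\Kc}W_k,\qquad Z_0\text{ constant},\qquad \Kc^+=\Kc\cup\{0\}.
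\]
Any $K$ of the variables $W_0,\dots,W_K$ determine $W$. If $W$ is uniform, any $K$ of them are independent and uniform.

\subsection{Input Model}
An observer who is told $K-a$ of these variables has $aL$ symbols left to guess. Our assumption bounds how far their min-entropy can fall short of $aL$.

\begin{definition}[Deficiency Profile]
A \emph{profile} is a nondecreasing concave function $\varphi:\{0,\dots,K\}\to\mathbb{R}$ with $\varphi(0)=0$ and $\varphi(1)\le1$. The class $\DL$ consists of all distributions of $W$ such that
\begin{equation}\label{eq:class}
\pg(W|W_\Ac)\le q^{-(a-\varphi(a))L}\quad\text{for all }a\in[K]\text{ and }\Ac\subseteq\Kc^+\text{ with }|\Ac|=K-a .
\end{equation}
By convention, $\varphi(-1)=-1$.
\end{definition}

No independence is assumed across users or coordinates. Concavity gives $\varphi(a)\le a\varphi(1)$, so $\varphi\ne0$ means $\varphi(1)>0$. The main cases are as follows.
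\begin{itemize}
\item For $\varphi=0$ the class contains only the uniform distribution. For $\varphi(a)=a$ it contains every distribution.
\item For $\varphi(a)=\min\{a,\Delta\}$ it consists exactly of the distributions with \emph{min-entropy at least $(K-\Delta)L$}. One inclusion is the case $a=K$. The other follows from $\pg(W|W_\Ac)\le q^{|\Ac|L}\pg(W)$.
\item Suppose that, given any value of a latent variable, the inputs are independent and each has min-entropy at least $(1-\delta)L$. Then \eqref{eq:class} holds with $\varphi(a)=\min\{a,(a+1)\delta\}$, because revealing $W_0$ multiplies a guessing probability by at most $q^L$.
\end{itemize}

\subsection{Security Model}
As in~\cite{source}, we are given nonempty families $\Scb$ of protected sets and $\Tcb$ of colluding sets, both closed under taking subsets. Users in $\Pc=\bigcup_{\Sc\in\Scb}\Sc$ are \emph{protected}, and users in $\Hc=\Kc\setminus\Pc$ are \emph{helpers}. As in~\cite{LZS}, we assume $\Pc\neq\emptyset$ and $|\Tc|\le K-2$ for all $\Tc\in\Tcb$.

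The \emph{leakage} $\varepsilon_L$ of a scheme is the supremum of
\begin{align}
&\mathrm{[Server]}\qquad I\big(Y_{[U]};W_\Sc\,\big|\,W_0,W_\Tc,Z_\Tc\big),\label{eq:ssec}\\
&\mathrm{[Relay]}\qquad\; I\big(X_{\Kc_u};W_\Sc\,\big|\,W_\Tc,Z_\Tc\big)\label{eq:rsec}
\end{align}
over $u\in[U]$, $\Sc\in\Scb$, $\Tc\in\Tcb$ and all input distributions in $\DL$. Replacing $\Sc$ by $\Sc\setminus\Tc$ changes neither quantity. We therefore consider only \emph{active} pairs, for which $\Sc\neq\emptyset$ and $\Sc\cap\Tc=\emptyset$.

\textbf{Performance Metrics.} The rates $R_X,R_Y,R_{Z_k},\RS$ are the corresponding lengths divided by $L$. A tuple is achievable if there are schemes with $L\to\infty$ and $\varepsilon_L\to0$ whose rates are at most its entries. The closure of the set of achievable tuples is $\Rc^*(\varphi)$, and $\RS^*$ is the least source key rate in it.

\subsection{Auxiliary Definitions}
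The next two definitions let us treat the server and the relays together.

\begin{definition}[View]
A \emph{view} $\omega$ consists of an observer and an active pair $(\Sc,\Tc)$. It has an observation $O_\omega$, a known set $\Tc^+$, and a partition $\Pi_\omega$ of $\Kc^+\setminus\Tc^+$ into \emph{blocks}.
\begin{itemize}
\item For the server, $O_\omega=Y_{[U]}$ and $\Tc^+=\Tc\cup\{0\}$. The blocks are the nonempty sets $\Kc_u\setminus\Tc$.
\item For Relay $u$, $O_\omega=X_{\Kc_u}$ and $\Tc^+=\Tc$. The blocks are the singletons in $\Kc_u\setminus\Tc$ and the \emph{outer block} $\Kc^+\setminus(\Kc_u\cup\Tc)$.
\end{itemize}
We put $J_\omega=(W_{\Tc^+},Z_\Tc)$, and $A_\Bc=\sum_{k\in\Bc}W_k$ for a block $\Bc$. For a set $\Cc$ of blocks, $A_\Cc=(A_\Bc)_{\Bc\in\Cc}$.
\end{definition}

Both \eqref{eq:ssec} and \eqref{eq:rsec} now read $I(O_\omega;W_\Sc|J_\omega)$.

\begin{definition}[Demand and Critical View]
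A block is \emph{exposed} if it is contained in $\Sc$, and \emph{free} otherwise. Let $e_\omega$ and $f_\omega$ be the numbers of exposed and free blocks. The \emph{demand} of the view is
\[
D_\omega=e_\omega+\varphi(f_\omega-1).
\]
The view is \emph{critical} if $f_\omega\ge1$ and no free block contains a protected user.
\end{definition}

For the server, the exposed blocks correspond to the security relay set $\mathcal{U}^{(m,n)}$ of~\cite{source}. An outer block contains $0$ and is always free. We call a relay view \emph{isolated} if its outer block is $\{0\}$, that is, if all users of the other clusters collude.

\begin{example}\label{ex:1}
Take two clusters of $V\ge2$ users, with $\Scb=\{\emptyset,\{1\}\}$, $1\in\Kc_1$, and $\Tcb=\{\emptyset\}$. Let $\varphi(a)=\min\{a,\Delta\}$ with $0<\Delta<1$. Relay 1 has $(e_\omega,f_\omega)=(1,V)$, and its view is critical with demand $1+\Delta$. Relay 2 and the server have no exposed block, and each has demand $\Delta$.
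\end{example}

\section{Main Results}

The only obstruction to feasibility is the following.

\textbf{Condition 1}: Some view is isolated, and either $\varphi\ne0$ or this view has $\Sc\cup\Tc=\Kc$.

\begin{theorem}\label{thm:1}
Fix any field, clusters, families $\Scb,\Tcb$ and profile $\varphi$. Under Condition 1, $\Rc^*(\varphi)$ is empty. Otherwise, a tuple lies in $\Rc^*(\varphi)$ if and only if $R_X\ge1$, $R_Y\ge1$, and there are numbers $\rho_k\le R_{Z_k}$, $k\in\Kc$, such that
\begin{align}
&\rho_k=1\ \ (k\in\Pc),\qquad \rho_k\ge\varphi(1)\ \ (k\in\Hc),\label{eq:lpa}\\
&\rho(\Hc\setminus\Tc)\ge1+\varphi(f_\omega-1)&&\text{for every critical view }\omega,\label{eq:lpb}\\
&\RS\ge\rho(\Tc)+D_\omega&&\text{for every view }\omega.\label{eq:lpc}
\end{align}
The converse holds even if only $\varepsilon_L=o(L)$ is required. Every point of the region is approached by explicit schemes with $L_X=L_Y=L$ and leakage exponentially small in $L$.
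\end{theorem}

\begin{remark}
By \eqref{eq:lpc}, the source key pays for the keys that the coalition reveals, for each exposed block, and for the entropy missing from the free blocks. In a critical view the honest helpers could together remove the masks from the sum of the protected inputs, which explains \eqref{eq:lpb}. By \eqref{eq:lpa}, every user needs a key as soon as $\varphi\ne0$.
\end{remark}

For $\varphi(a)=a$ and no isolated view, every block contains a user, so $\rho_k=1$ satisfies \eqref{eq:lpb}. The region is then
\begin{equation}\label{eq:full}
R_X,R_Y\ge1,\qquad R_{Z_k}\ge1\ \ (k\in\Kc),\qquad \RS\ge\Rfull:=\max_\omega\big(|\Tc|+|\Pi_\omega|-1\big).
\end{equation}
At these rates one can hide \emph{all} inputs in every view; see Section~\ref{sec:thm2}.

\begin{theorem}\label{thm:2}
Let $\varphi\ne0$ and suppose that no view is isolated. If zero leakage is required, the optimal region is \eqref{eq:full}. If schemes must be linear, the optimal region is again \eqref{eq:full}, even when leakage $o(L)$ is allowed.
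\end{theorem}

\begin{corollary}\label{cor:1}
Take $U$ clusters of $V$ users. Protect every set of at most $s\ge1$ users against every set of at most $t$ colluders, where $s+t<V$. Then
\[
\RS^*=t+\max\{s+\varphi(V-s),\ \varphi(U-1)\},\qquad \Rfull=t+\max\{V,U-1\}.
\]
In particular, for inputs of min-entropy at least $(K-\Delta)L$ with $\Delta\le V-s$,
\[
\RS^*=s+t+\Delta .
\]
\end{corollary}
\begin{IEEEproof}
There are no helpers, and no view is isolated or critical. A server view has $e_\omega=0$ and $f_\omega=U$. A relay view has $e_\omega\le s$ and $e_\omega+f_\omega-1\le V$. The increments of $\varphi$ lie in $[0,1]$, so among relay views the maximum is attained with $s$ protected users inside the cluster and $t$ colluders outside it.
\end{IEEEproof}

Our last result concerns a single source known to the designer. Let $P$ be a distribution of full support on $\F_q^K$. Replace $\DL$ by the one distribution under which the coordinates $W[\ell]$ are i.i.d.\ with law $P$. With the entropy evaluated on one coordinate, define
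\[
D_\omega(P)=|\Pi_\omega|-1-H_P\big(A_{\Pi_\omega}\,\big|\,W_{\Sc\cup\Tc^+}\big).
\]

\begin{theorem}\label{thm:3}
Suppose that no view is isolated, and consider schemes with the minimum message lengths $L_X=L_Y=L$. For all $P$ outside a set of Lebesgue measure zero, the following hold.
\begin{enumerate}
\item With zero leakage, the least source key rate is $\Rfull$.
\item With vanishing leakage, the least source key rate $R(P)$ satisfies
\[
\max_\omega\big(|\Tc\cap\Pc|+D_\omega(P)\big)\le R(P)\le\max_\omega\big(|\Tc|+D_\omega(P)\big).
\]
The bounds coincide if every colluding set consists of protected users.
\end{enumerate}
\end{theorem}

The theorems have the following implications.
\begin{enumerate}
\item The saving from heterogeneous security survives correlation. In Corollary~\ref{cor:1}, each missing symbol of input entropy costs exactly one symbol of key, whatever the size of the network.
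\item Linear keys cannot realize this saving. For $U=2$, $V\ge3$ and $s=t=\Delta=1$, the optimal rate is $3$ and the linear optimum is $K/2+1$.
\item Zero leakage is unstable at the uniform distribution. In the setting of Corollary~\ref{cor:1}, as a generic $P$ tends to uniform, $R(P)$ tends to $s+t$, but the zero-leakage rate of Theorem~\ref{thm:3} stays at $t+\max\{V,U-1\}$.
\item The regime left open in~\cite{source} needs no separate treatment. Example 3 of~\cite{source} has clusters of sizes $4,2,3$. The protected sets are the subsets of $\{(1,1),(1,2),(1,3),(2,1)\}$. The maximal colluding sets are $\Kc_3$ and $\{(1,4),(2,2),(3,j)\}$, $j\in[3]$. For $\varphi(a)=\min\{a,\Delta\}$ with $\Delta\le1$,
\[
\RS^*=3+\Delta+3\max\{1/2,\Delta\}.
\]
Indeed, \eqref{eq:lpb} says that any two users of $\Kc_3$ have total $\rho$ at least $1$, and Relay 1 with $\Tc=\Kc_3$ has demand $3+\Delta$. Equality is attained with $\rho_k=\max\{1/2,\Delta\}$ on $\Kc_3$ and $\rho_k=\Delta$ for the other helpers. At $\Delta=0$ the bounds of~\cite{source} are $3$ and $9/2$, and our converse shows that $9/2$ is optimal.
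\end{enumerate}

\section{Proof of Theorem~\ref{thm:1}}

We first show the two main ideas on Example~\ref{ex:1}.

\subsection{Converse Proof of Example~\ref{ex:1}}
Assume that $\Delta L$ is an integer and $2\in\Kc_1$. Run the scheme on uniform inputs and let $O=X_{\Kc_1}$. Let $E$ and $G$ be the first $\Delta L$ symbols of $W_1$ and $W_2$. Conditioning on $G$, or on $G+E$, gives a distribution in $\DL$. Since $G+E$ is independent of $G$,
\[
I(O;G)\le I(O;G\,|\,G+E)\le I(O;W_1\,|\,G+E)\le\varepsilon_L,\qquad I(O;W_1|G)\le\varepsilon_L .
\]
Thus the scheme hides $G$, although User 2 is unprotected. Both $W_1$ and $G$ can be recovered from $O$ and $Z_\Sigma$. Hence $H(Z_\Sigma)\ge H(W_1,G|O)\ge(1+\Delta)L-2\varepsilon_L$.

\subsection{Achievable Scheme of Example~\ref{ex:1}}
Regard the inputs as elements of $\F_Q$ with $Q=q^L$. Draw $x,y\in\F_Q$ uniformly. User $k\ge2$ adds the mask $yx^k$, and User 1 adds minus the sum of these masks. A nonzero linear combination of the masks in $\Kc_1$ equals $y$ times a nonzero polynomial in $x$ of degree at most $K$. Its Fourier bias is therefore at most $K/Q$. Given $W_1$, the squared Fourier coefficients of $W_{\Kc_1}$ have expected sum at most $Q^{1+\Delta}$. The calculation in Section~\ref{sec:security} then bounds the leakage to Relay 1 by $K^2Q^{\Delta-1}/\ln q$.

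This scheme has source key rate $2$ for every $V$. The general scheme lowers the rate to $1+\Delta$, shortens the helpers' keys, and withstands collusion.

\subsection{General Converse Proof}\label{sec:conv}
Consider schemes with $L\to\infty$, bounded rates and $\varepsilon_L=o(L)$. In this subsection all information quantities are evaluated with \emph{uniform} inputs. We drop the subscript $\omega$ when the view is fixed.

\begin{lemma}\label{lem:unmask}
For every view and every block $\Bc$, the sum $A_\Bc$ is a function of $(O,J,Z_\Bc)$. Moreover, $L_X\ge L$ and $L_Y\ge L$.
\end{lemma}
\begin{IEEEproof}
Given $X_k$ and $Z_k$, choose a source key consistent with $Z_k$, assign zero inputs to all other users, and run the rest of the protocol. The decoder outputs $W_k$. In the same way, $Y_u$ and $Z_{\Kc_u}$ determine $\sum_{k\in\Kc_u}W_k$. This proves the bounds on $L_X,L_Y$, and the claim for all blocks except outer ones.

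Let $\Bc$ be the outer block of Relay $u$. The pair $(Z_\Bc,Z_\Tc)$ contains all keys outside $\Kc_u$. Compute the messages that the other relays would send on zero inputs, and decode them together with the true $Y_u$. The output is $\sum_{k\in\Kc_u}W_k$, which with $W_\Tc$ gives $A_\Bc=-\sum_{k\in\Kc_u\cup\Tc}W_k$.
\end{IEEEproof}

We obtain members of $\DL$ by conditioning the uniform distribution. Suppose we fix the values of at most $d_\ell$ linear functionals of $W[\ell]$ for each $\ell$, and of $g$ further linear functionals of $W$. Given also $W_\Ac$ with $|\Ac|=K-a$, the input is uniform on an affine space of dimension at least $aL-\sum_\ell\min\{a,d_\ell\}-g$. The conditional distribution therefore lies in $\DL$ whenever
\begin{equation}\label{eq:budget}
\sum_{\ell=1}^L\min\{a,d_\ell\}+g\le\varphi(a)L\qquad\text{for all }a\in[K].
\end{equation}

The next lemma transfers secrecy from a protected input to other linear functions.

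\begin{lemma}\label{lem:transfer}
Fix a view. Let $G,G'$ be linear functions of $W$, where $G$ has $g$ symbols. Let $E$ consist of $g$ distinct symbols of $W_\Sc$, and suppose that $E$ is independent of $(G,G',W_{\Tc^+})$. If the law of $W$ given each value of $(G',G+E)$ lies in $\DL$, then $I(O;G\,|\,G',J)\le\varepsilon_L$.
\end{lemma}
\begin{IEEEproof}
The variable $G+E$ is independent of $(G,G',J)$. Given $G+E$, the variable $G$ is a function of $W_\Sc$. Hence
\[
I(O;G\,|\,G',J)\le I(O;G\,|\,G+E,G',J)\le I(O;W_\Sc\,|\,G+E,G',J).
\]
Conditioning on $(G',G+E)$ leaves the keys independent of the inputs. So the last term is an average of leakages under distributions in $\DL$.
\end{IEEEproof}

Put $\varphi(K+1)=\varphi(K)$ and $\lambda_d=2\varphi(d)-\varphi(d-1)-\varphi(d+1)\ge0$ for $d\in[K]$. Then $\varphi(a)=\sum_d\lambda_d\min\{a,d\}$ for $0\le a\le K$, and $\sum_d\lambda_d=\varphi(1)\le1$. Fix $\eta\in(0,1)$. For each $d\in[K]$, give $\lfloor(1-\eta)\lambda_dL\rfloor$ coordinates $\ell$ the type $d_\ell=d$. The remaining coordinates, of which there are at least $\eta L$, get type $0$. For $0\le a\le K$,
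\begin{equation}\label{eq:types}
(1-\eta)\varphi(a)L-K^2\le\sum_\ell\min\{a,d_\ell\}\le(1-\eta)\varphi(a)L .
\end{equation}
Call $G$ \emph{admissible} if it consists of at most $d_\ell$ linear functionals of $W[\ell]$ for each $\ell$.

\begin{lemma}\label{lem:spread}
For every view and every admissible $G$, we have $I(O;W_\Sc,G\,|\,J)=o(L)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:budget} and \eqref{eq:types}, $I(O;W_\Sc|G,J)\le\varepsilon_L$. If $\varphi=0$, then $G$ is empty and we are done.

Otherwise put $g=\lfloor\eta\varphi(1)L\rfloor$. Split $G$ into pieces $G_1,\dots,G_m$ of $g$ symbols, padding with zeros. The number $m\le\lceil KL/g\rceil$ stays bounded as $L\to\infty$. Choose $i\in\Sc$, and let $E$ consist of $g$ coordinates of $W_i$ of type $0$. The function $G$ does not involve these coordinates, and $|\Tc^+\cup\{i\}|\le K$. Hence $E$ is independent of $(G,W_{\Tc^+})$.

Since $g\le\eta\varphi(a)L$ for $a\ge1$, conditioning on $(G_1,\dots,G_{j-1},G_j+E)$ satisfies \eqref{eq:budget}. Lemma~\ref{lem:transfer} gives $I(O;G_j|G_1,\dots,G_{j-1},J)\le\varepsilon_L$. By the chain rule, $I(O;W_\Sc,G|J)\le(m+1)\varepsilon_L$.
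\end{IEEEproof}

The rest of the converse uses security only through Lemma~\ref{lem:spread}.

\begin{lemma}\label{lem:key}
Let $\Cc\subsetneq\Pi_\omega$ contain $e'$ exposed blocks and $f'$ free blocks, and let $Z_\Cc$ denote the keys of the users in these blocks. Then
\begin{equation}\label{eq:key1}
H(Z_\Cc|Z_\Tc)\ge\big(e'+\varphi(f')\big)L-o(L).
\end{equation}
If $f'=f_\omega\ge1$, then also
\begin{equation}\label{eq:key2}
H(Z_\Cc|Z_\Tc)\ge\big(e'+1+\varphi(f_\omega-1)\big)L-o(L).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\Cc$ omits a block, $A_\Cc$ is uniform and independent of $J$. Order the free blocks of $\Cc$. Let $G$ contain, for each $\ell$, the symbols $A_\Bc[\ell]$ of the first $\min\{f',d_\ell\}$ of them. Then $G$ is admissible. Let $F$ consist of $G$ and the sums of the exposed blocks of $\Cc$.

The variable $F$ is a function of $(W_\Sc,G,J)$. By Lemma~\ref{lem:unmask} it is also a function of $(O,J,Z_\Cc)$. Lemma~\ref{lem:spread} therefore gives
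\begin{equation}\label{eq:shannon}
H(Z_\Cc|Z_\Tc)\ge H(Z_\Cc|O,J)\ge H(F|O,J)\ge H(F|J)-o(L).
\end{equation}
Here $H(F|J)=e'L+\sum_\ell\min\{f',d_\ell\}$. Since $\eta$ is arbitrary, \eqref{eq:types} proves \eqref{eq:key1}.

For \eqref{eq:key2}, build $G$ from only the first $f_\omega-1$ free blocks, and add to $F$ the total of all free block sums. This total equals minus the sum of the variables $W_k$ in $\Tc^+$ and in the exposed blocks, so it is a function of $(W_\Sc,J)$. Thus \eqref{eq:shannon} still holds, now with $H(F|J)=(e'+1)L+\sum_\ell\min\{f_\omega-1,d_\ell\}$.
\end{IEEEproof}

\textbf{Infeasibility under Condition 1.} In an isolated view take $\Cc=\{\{0\}\}$, which holds no key. If $\varphi\ne0$, this contradicts \eqref{eq:key1}. If $\Sc\cup\Tc=\Kc$, then $f_\omega=1$ and it contradicts \eqref{eq:key2}.

\textbf{Necessity of \eqref{eq:lpa}--\eqref{eq:lpc}.} Let $(\Sc,\Tc)$ be active, $\Tc'\subseteq\Tc$ and $k\notin\Tc'$. Apply \eqref{eq:key1} to the block $\{k\}$ at the relay of User $k$. Use the pair $(\{k\},\Tc')$ if $k\in\Pc$, and the pair $(\Sc,\Tc')$ if $k\in\Hc$. This gives
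\begin{equation}\label{eq:single}
H(Z_k|Z_{\Tc'})\ge\begin{cases}L-o(L),&k\in\Pc,\\ \varphi(1)L-o(L),&k\in\Hc.\end{cases}
\end{equation}
Following the chain-rule method of~\cite{LZS}, define for each helper
\[
b_k=\tfrac1LH\big(Z_k\,\big|\,(Z_j)_{j\in\Hc,\,j<k}\big),\qquad\rho_k=\max\{b_k,\varphi(1)\},
\]
and put $\rho_k=1$ on $\Pc$. Then \eqref{eq:lpa} holds, and \eqref{eq:single} gives $L_{Z_k}\ge H(Z_k)\ge\rho_kL-o(L)$.

In a critical view, the users in the free blocks are exactly $\Hc\setminus\Tc$, and there is an exposed block because $\Sc\ne\emptyset$. The chain rule and \eqref{eq:key2} give
\[
\rho(\Hc\setminus\Tc)L\ge\sum_{k\in\Hc\setminus\Tc}b_kL\ge H(Z_{\Hc\setminus\Tc}|Z_\Tc)\ge\big(1+\varphi(f_\omega-1)\big)L-o(L).
\]

In any view, expand $H(Z_\Tc)$ by the chain rule, taking the helpers first and in increasing order. The term of a helper $k$ is at least $b_kL$, and every term obeys \eqref{eq:single}. Hence $H(Z_\Tc)\ge\rho(\Tc)L-o(L)$. Next apply \eqref{eq:key1} to all blocks but one, omitting a free block if there is one. This gives $H(Z_\Sigma|Z_\Tc)\ge D_\omega L-o(L)$, where the case $f_\omega=0$ uses $\varphi(-1)=-1$. Adding the two bounds,
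\[
L_{Z_\Sigma}\ge\big(\rho(\Tc)+D_\omega\big)L-o(L).
\]
The vectors $\rho$ are bounded. A subsequential limit satisfies all conditions of Theorem~\ref{thm:1}.

\subsection{General Achievable Scheme}\label{sec:scheme}
Assume that Condition 1 fails, and let $\rho$ and $r=\RS$ satisfy \eqref{eq:lpa}--\eqref{eq:lpc}. Fix an integer $n\ge1$, let $L$ be a large multiple of $n$, and put $Q=q^{L/n}$. Identify $\F_q^L$ with $\F_Q^n$ as an $\F_q$-vector space. Set
\[
\kappa=\lceil rn/2\rceil+2K+1 .
\]

Choose one protected user $k_0$. Give each other user $k$ its own set $\Ic_k$ of \emph{slots}, with
\[
|\Ic_k|=\kappa\quad(k\in\Pc\setminus\{k_0\}),\qquad|\Ic_k|=\lceil\rho_kn/2\rceil+1\quad(k\in\Hc).
\]
For a helper we then have
\begin{equation}\label{eq:slots}
\rho_kn+2\le2|\Ic_k|\le\rho_kn+4 .
\end{equation}
Number all slots $1,\dots,\sigma$, and choose distinct points $\alpha_1,\dots,\alpha_\sigma\in\F_Q$. The numbers $\kappa$ and $\sigma$ do not depend on $L$.

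The source key is a pair of independent uniform polynomials $x(\cdot),y(\cdot)$ over $\F_Q$ of degree less than $\kappa$. Slot $j$ carries the values $x_j=x(\alpha_j)$ and $y_j=y(\alpha_j)$, which define the vector
\begin{equation}\label{eq:mu}
\mu_j=y_j\cdot\big(x_j^{(j-1)n+1},\,x_j^{(j-1)n+2},\,\dots,\,x_j^{jn}\big)\in\F_Q^n .
\end{equation}
A single $\mu_j$ is a version of the powering construction of~\cite{AGHP}. Different slots use disjoint ranges of exponents. This will control the joint bias even though the slots are dependent. The masks are
\[
N_k=\sum_{j\in\Ic_k}\mu_j\quad(k\in\Kc\setminus\{k_0\}),\qquad N_{k_0}=-\sum_{k\in\Kc\setminus\{k_0\}}N_k .
\]
A helper receives $Z_k=(x_j,y_j)_{j\in\Ic_k}$ and computes its mask. A protected user receives only $Z_k=N_k$. The messages are
\[
X_k=W_k+N_k,\qquad Y_u=\sum_{k\in\Kc_u}X_k .
\]

The masks sum to zero, so $\sum_uY_u=\sum_kW_k$. The communication rates are $1$. The key rate of User $k$ is at most $\rho_k+4/n$, and the source key rate is $2\kappa/n\le r+(4K+4)/n$. Section~\ref{sec:security} proves that
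\begin{equation}\label{eq:leak}
\varepsilon_L\le\frac{2^K(\sigma n)^{2\kappa}}{\ln q}\;q^{-2L/n}.
\end{equation}
Letting $L\to\infty$ and then $n\to\infty$ completes the proof of Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}\label{sec:thm2}

\subsection{Converse Proof}
Again evaluate all quantities with uniform inputs, and fix a view and a user $i\in\Sc$. Let $G$ be any linear function of $W$ with $g\le\varphi(1)L/2$ symbols. Then $H(W_i|G,W_{\Tc^+})\ge L-g\ge g$. By linear algebra, some $g$ coordinates of $W_i$ are jointly independent of $(G,W_{\Tc^+})$. Lemma~\ref{lem:transfer} and \eqref{eq:budget}, with all $d_\ell=0$, give
\begin{equation}\label{eq:anyG}
I(O;G|J)\le\varepsilon_L .
\end{equation}

Suppose first that $\varepsilon_L=0$ and $L\ge2/\varphi(1)$. By \eqref{eq:anyG}, each linear functional of $W$ has the same law given $(O,J)$ as given $J$. The two conditional laws of $W$ therefore have the same Fourier transform, so $I(O;W|J)=0$.

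Suppose next that the schemes are linear and $\varepsilon_L=o(L)$. The linear functionals of $W$ determined by $(O,J)$, taken modulo those determined by $W_{\Tc^+}$, form a space of dimension $I(O;W|J)$. Let $G$ consist of representatives of
\[
g=\min\big\{I(O;W|J),\ \lfloor\varphi(1)L/2\rfloor\big\}
\]
independent elements of this space. Then $g=I(O;G|J)\le\varepsilon_L$. For large $L$, this forces $I(O;W|J)\le\varepsilon_L$.

In both cases $I(O;W|J)=o(L)$. The conclusion of Lemma~\ref{lem:spread} thus holds for every $G$. The remainder of Section~\ref{sec:conv}, applied with the profile $\varphi(a)=a$, gives \eqref{eq:full}.

\subsection{Achievable Scheme}
We use the generic linear construction of~\cite{ZhangHSA,source}. Let $Q=q^L$, let $Z_\Sigma$ be uniform on $\F_Q^{\Rfull}$, and put $Z_k=h_k\cdot Z_\Sigma$ for vectors satisfying $\sum_kh_k=0$. Users add their keys to their inputs, and relays add their messages.

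For a given view omit one block, which for a relay is the outer block. Consider the vectors $h_k$ for $k\in\Tc$, and $\sum_{k\in\Bc}h_k$ for the remaining blocks. There are at most $\Rfull$ of them. They are sums over disjoint nonempty sets of users, and the omitted block contains a user. They can therefore take arbitrary values, so one of their maximal minors is a nonzero polynomial in $h_1,\dots,h_{K-1}$. For large $Q$, these minors can be made nonzero for all views at once.

The key sums of the remaining blocks are then uniform given $Z_\Tc$. Hence the masked sums of these blocks are independent of $(W,Z_\Tc)$, and together with $J$ they determine $O$. It follows that $I(O;W|J)=0$ for every input distribution.

\section{Proof of Theorem~\ref{thm:3}}

For each view, omit one block, which for a relay is the outer block. Let $A$ list the sums of the remaining $p=|\Pi_\omega|-1$ blocks. Given $W_{\Tc^+}$, it determines the omitted sum as well. Call $P$ \emph{nondegenerate} if, for every view and every nontrivial additive character $\theta$ of $\F_q^p$, the single-coordinate expectation $\E_P[\theta(A)\,|\,W_\Sc,W_{\Tc^+}]$ is not a function of $W_{\Tc^+}$ alone.

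\begin{lemma}
Almost every $P$ is nondegenerate.
\end{lemma}
\begin{IEEEproof}
Fix a view and $\theta$. In the group of $w\in\F_q^K$ with $w_{\Tc^+}=0$, the conditions $w_\Sc=0$ and $\theta(A(w))=1$ each define a proper subgroup. A group is not the union of two proper subgroups, so some element $w$ violates both conditions. Let $\Ec$ and $\Ec'$ be the events that $W_{\Sc\cup\Tc^+}$ equals $0$ and $w_{\Sc\cup\Tc^+}$, respectively. The expression
\[
P(\Ec')\,\E_P[\theta(A)1_\Ec]-P(\Ec)\,\E_P[\theta(A)1_{\Ec'}]
\]
is a polynomial in $P$. It is nonzero at the uniform distribution on $\{0,w\}$, so it vanishes only on a null subset of the simplex. Outside this subset, the conditional expectations on $\Ec$ and $\Ec'$ differ. There are finitely many views and characters.
\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
If $L_X=L_Y=L$, then after a fixed relabeling of the messages, $X_k=W_k+N_k$ and $Y_u=\sum_{k\in\Kc_u}X_k$. Here $N_k$ is a function of $Z_k$, and $\sum_kN_k=0$.
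\end{lemma}
\begin{IEEEproof}
For each key value $z_k$, the encoder of User $k$ is injective by the proof of Lemma~\ref{lem:unmask}. It is therefore a bijection of $\F_q^L$. Let $\psi_{k,z_k}$ be its inverse. For every source key and every tuple $(x_k)$ of user messages, the server outputs $\sum_k\psi_{k,z_k}(x_k)$. The output depends on the messages only.

Let $\psi_k$ be the inverses for one reference source key. Then $\sum_k(\psi_k-\psi_{k,z_k})(x_k)=0$ identically. So each $\psi_k-\psi_{k,z_k}$ is a constant $N_k(z_k)$, these constants sum to zero, and $\psi_k(X_k)=W_k+N_k$. Finally, $Y_u$ determines $\sum_{k\in\Kc_u}\psi_k(X_k)$, as one sees by fixing the messages of the other clusters. This sum takes $q^L$ values and $Y_u$ takes at most $q^L$ values, so they are in bijection.
\end{IEEEproof}

\subsection{Converse Proof}
Let $P$ be nondegenerate and fix a view. Let $N$ list the mask sums of the $p$ retained blocks, and put $M=A+N$. By Lemma~\ref{lem:rigid}, $O$ and $M$ determine each other given $J$.

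For a distribution $\nu$ on $\F_q^p$, define on one coordinate
\[
\Psi(\nu)=I_P(A+N';W_\Sc\,|\,W_{\Tc^+}),\qquad N'\sim\nu\text{ independent of }W.
\]
If $\Psi(\nu)=0$, then $\E[\theta(N')]\,\E_P[\theta(A)|W_\Sc,W_{\Tc^+}]$ depends only on $W_{\Tc^+}$. Nondegeneracy forces $\E[\theta(N')]=0$ for every nontrivial $\theta$, so $\nu$ is uniform. By continuity and compactness, for each $\eta>0$ there is a constant $c_\eta$ with
\begin{equation}\label{eq:compact}
p-H(\nu)\le\eta+c_\eta\Psi(\nu)\qquad\text{for all }\nu .
\end{equation}

Let $\Theta_\ell$ consist of $Z_\Tc$, the coordinates of $M$ and $W_{\Tc^+}$ other than $\ell$, and the coordinates of $W_\Sc$ before $\ell$. The pair $(\Theta_\ell,N[\ell])$ is independent of $W[\ell]$. Let $\nu_\ell$ be the conditional law of $N[\ell]$ given $\Theta_\ell$. The chain rule gives
\begin{align}
\varepsilon_L\ge I(M;W_\Sc|J)&\ge\sum_\ell I\big(M[\ell];W_\Sc[\ell]\,\big|\,W_{\Tc^+}[\ell],\Theta_\ell\big)=\sum_\ell\E\,\Psi(\nu_\ell),\label{eq:sl1}\\
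H(M|J)&\ge\sum_\ell H\big(M[\ell]\,\big|\,W[\ell],\Theta_\ell\big)=\sum_\ell\E\,H(\nu_\ell).\label{eq:sl2}
\end{align}

If $\varepsilon_L=o(L)$, then \eqref{eq:compact}--\eqref{eq:sl2} imply
\begin{equation}\label{eq:Munif}
H(M|W_\Sc,J)\ge pL-o(L).
\end{equation}
The left side is at most $H(N|Z_\Tc)+L\,H_P(A|W_{\Sc\cup\Tc^+})$. Hence $H(Z_\Sigma|Z_\Tc)\ge D_\omega(P)L-o(L)$.

Now let $k\in\Tc\cap\Pc$ and $\Tc'\subseteq\Tc\setminus\{k\}$. Apply \eqref{eq:Munif} at the relay of User $k$, with the pair $(\{k\},\Tc')$. One component of $M$ is $W_k+N_k$, so $H(Z_k|Z_{\Tc'})\ge H(N_k|Z_{\Tc'})\ge L-o(L)$. The chain rule gives $H(Z_\Tc)\ge|\Tc\cap\Pc|L-o(L)$. This proves the lower bound in part 2).

If $\varepsilon_L=0$, then every $\nu_\ell$ is uniform, and $M$ is exactly uniform given $(W_\Sc,J)$. For characters $\theta_1,\dots,\theta_L$ that are not all trivial, it follows that
\[
\E\Big[\prod_\ell\theta_\ell(N[\ell])\,\Big|\,Z_\Tc\Big]\ \prod_\ell\E\big[\theta_\ell(A[\ell])\,\big|\,W_{\Sc\cup\Tc^+}[\ell]\big]=0 .
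\]
By nondegeneracy, each factor of the second product is nonzero for some value of its own coordinate. So the first expectation vanishes, and $N$ is uniform given $Z_\Tc$. Thus $H(Z_\Sigma|Z_\Tc)\ge pL$. Applied to relay views with pairs $(\Sc,\Tc')$, $\Tc'\subseteq\Tc$, the same uniformity gives $H(Z_k|Z_{\Tc'})\ge L$ for every user $k\notin\Tc'$. Hence $H(Z_\Sigma)\ge(|\Tc|+p)L$, which is the lower bound in part 1).

\subsection{Achievable Scheme}
For part 1), use the scheme of Section~\ref{sec:thm2}. For part 2), fix $\gamma>0$ and put $r=\max_\omega(|\Tc|+D_\omega(P))+\gamma$. Use the scheme of Section~\ref{sec:scheme} with this $r$, assigning keys as if every user were protected. Its security is proved next.

\section{Proof of Security}\label{sec:security}

Let $\chi$ be a nontrivial additive character of $\F_Q$. We first bound the bias of the vectors \eqref{eq:mu} after some slots have been revealed.

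\begin{lemma}\label{lem:bias}
Let $\Ic^\circ$ and $\Ic$ be disjoint sets of slots, with $\kappa'=\kappa-|\Ic^\circ|\ge1$. Let $\xi_j\in\F_Q^n$ be nonzero for each $j\in\Ic$. Given any values of $(x_j,y_j)_{j\in\Ic^\circ}$,
\[
\Big|\E\,\chi\Big(\sum_{j\in\Ic}\xi_j\cdot\mu_j\Big)\Big|\le\Big(\frac{\sigma n}{Q}\Big)^{\min\{|\Ic|,\kappa'\}} .
\]
\end{lemma}
\begin{IEEEproof}
We have $\xi_j\cdot\mu_j=y_jF_j(x_j)$, where the polynomial $F_j$ has degree $m_j$ with $(j-1)n<m_j\le jn$. In particular, $m_j$ increases strictly with $j$. Put $h=\min\{|\Ic|,\kappa'\}$, and let $\Ic'$ consist of the $h$ largest elements of $\Ic$.

Any $\kappa$ evaluations of a uniform polynomial of degree less than $\kappa$ are independent and determine it. Under the conditioning, the variables $x_j,y_j$ for $j\in\Ic'$ are therefore independent and uniform. If $l\in\Ic\setminus\Ic'$, then $h=\kappa'$, so $x_l$ is an affine function of $x_{\Ic'}$ and $y_l$ is an affine function of $y_{\Ic'}$. Consequently, for some constants $c_{jl}$ and some polynomial $G_0$,
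\[
\sum_{j\in\Ic}\xi_j\cdot\mu_j=G_0(x_{\Ic'})+\sum_{j\in\Ic'}y_jG_j(x_{\Ic'}),\qquad G_j=F_j(x_j)+\sum_{l\in\Ic\setminus\Ic'}c_{jl}F_l(x_l).
\]
Averaging over $y_{\Ic'}$ bounds the bias by $|\Omega|/Q^h$, where $\Omega\subseteq\F_Q^{\Ic'}$ is the common zero set of the $G_j$, $j\in\Ic'$.

We count $\Omega$ by the footprint argument~\cite{GH}. Each $G_j$ is a nonzero multiple of $x_j^{m_j}$ plus terms of smaller total degree. On $\Omega$, any monomial divisible by some $x_j^{m_j}$ can thus be replaced by a polynomial of smaller total degree. Every function $\Omega\to\F_Q$ is a polynomial function. So these functions are spanned by the monomials in which each $x_j$ has exponent less than $m_j$. Hence $|\Omega|\le\prod_{j\in\Ic'}m_j\le(\sigma n)^h$.
\end{IEEEproof}

\begin{lemma}\label{lem:input}
Let $\Cc$ consist of $a$ free blocks of a view, where $0\le a\le f_\omega-1$. For every distribution in $\DL$,
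\[
\pg\big(A_\Cc\,\big|\,W_{\Sc\cup\Tc^+}\big)\le Q^{-(a-\varphi(a))n}.
\]
\end{lemma}
\begin{IEEEproof}
The case $a=0$ is trivial. Otherwise choose an index outside $\Sc$ from each block of $\Cc$ and from one further free block. Let $\Ac$ consist of the other $K-a$ indices of $\Kc^+$. Then $\Ac\supseteq\Sc\cup\Tc^+$. The variables $A_\Cc$ and $W_\Ac$ determine $K$ of $W_0,\dots,W_K$, and hence determine $W$. So the left side is at most $\pg(W|W_\Ac)$, and \eqref{eq:class} applies.
\end{IEEEproof}

\textbf{Proof of \eqref{eq:leak}.} Fix a view and an input distribution in $\DL$. Write $\Tc_{\rm p}=\Tc\cap\Pc$ and $\Tc_{\rm h}=\Tc\cap\Hc$. The keys $Z_{\Tc_{\rm h}}$ are the values in the slots $\Ic^\circ=\bigcup_{k\in\Tc_{\rm h}}\Ic_k$. By \eqref{eq:slots} and \eqref{eq:lpc}, the number $\kappa'=\kappa-|\Ic^\circ|$ satisfies
\begin{equation}\label{eq:kappa}
2\kappa'\ge\big(r-\rho(\Tc_{\rm h})\big)n+2\ge\big(|\Tc_{\rm p}|+D_\omega\big)n+2 .
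\end{equation}

The keys $Z_{\Tc_{\rm p}}$ are nonlinear functions of the source key, so we treat them as part of the observation. Add the singletons of $\Tc_{\rm p}$ to $\Pi_\omega$, and then delete the block containing $k_0$. Call the result $\Pi^*$. It has $|\Tc_{\rm p}|+e_\omega+f_\omega-1\le K$ blocks. With $N_0=0$ and $N_\Bc=\sum_{k\in\Bc}N_k$, put
\[
M=(A_\Bc+N_\Bc)_{\Bc\in\Pi^*}.
\]
Since $\sum_{k\in\Kc^+}(W_k+N_k)=0$, the triple $(M,W_{\Tc^+},Z_{\Tc_{\rm h}})$ determines the masked sum of the deleted block too. It therefore determines $O$ and $Z_{\Tc_{\rm p}}$. Hence
\begin{align}
I(O;W_\Sc|J)&\le I\big(O,Z_{\Tc_{\rm p}};W_\Sc\,\big|\,W_{\Tc^+},Z_{\Tc_{\rm h}}\big)\le I\big(M;W_\Sc\,\big|\,W_{\Tc^+},Z_{\Tc_{\rm h}}\big)\notag\\
&\le|\Pi^*|L-H\big(M\,\big|\,W_{\Sc\cup\Tc^+},Z_{\Tc_{\rm h}}\big).\label{eq:gap}
\end{align}

For $\xi=(\xi_\Bc)\in(\F_Q^n)^{\Pi^*}$, define
\[
\widehat A(\xi)=\E\Big[\chi\Big(\sum_\Bc\xi_\Bc\cdot A_\Bc\Big)\,\Big|\,W_{\Sc\cup\Tc^+}\Big],\qquad
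\widehat N(\xi)=\E\Big[\chi\Big(\sum_\Bc\xi_\Bc\cdot N_\Bc\Big)\,\Big|\,Z_{\Tc_{\rm h}}\Big].
\]
The conditional Fourier transform of $M$ is $\widehat A\widehat N$. Shannon entropy is at least collision entropy. As in~\cite{RW,DS}, Parseval's identity and $\ln(1+z)\le z$ then bound the right side of \eqref{eq:gap} by
\begin{equation}\label{eq:fourier}
\frac1{\ln q}\sum_{\xi\ne0}\E|\widehat N(\xi)|^2\;\E|\widehat A(\xi)|^2 .
\end{equation}
Collision probability is at most guessing probability. So Parseval's identity also gives, for each $\Cc\subseteq\Pi^*$,
\begin{equation}\label{eq:mass}
\sum_{\xi\ne0,\ \operatorname{supp}\xi\subseteq\Cc}\E|\widehat A(\xi)|^2\le Q^{|\Cc|n}\,\pg\big(A_\Cc\,\big|\,W_{\Sc\cup\Tc^+}\big)-1 .
\end{equation}

Let $\Ic(\Cc)$ be the set of slots of the users in the blocks of $\Cc$. These users include neither $k_0$ nor any member of $\Tc_{\rm h}$. If $\xi$ has support exactly $\Cc$, Lemma~\ref{lem:bias} gives
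\[
|\widehat N(\xi)|^2\le c\,Q^{-2\min\{|\Ic(\Cc)|,\kappa'\}},\qquad c=(\sigma n)^{2\kappa}.
\]
We divide the sum in \eqref{eq:fourier} according to the support.

\emph{Case 1: $|\Ic(\Cc)|\ge\kappa'$.} We bound all these terms together, using \eqref{eq:mass} for $\Pi^*$. Given $W_{\Tc^+}$, the variable $A_{\Pi^*}$ determines every block sum. By Lemma~\ref{lem:input}, its guessing probability is at most $Q^{-(f_\omega-1-\varphi(f_\omega-1))n}$. For $f_\omega=0$ this bound equals $1$ and is trivially true. The right side of \eqref{eq:mass} is thus at most $Q^{(|\Tc_{\rm p}|+D_\omega)n}$. By \eqref{eq:kappa}, these terms contribute at most $cQ^{-2}$ in total.

Every protected user other than $k_0$ has $\kappa\ge\kappa'$ slots. In the remaining cases, therefore, the blocks of $\Cc$ contain no protected user. In particular, they are free blocks of $\Pi_\omega$.

\emph{Case 2: $|\Ic(\Cc)|<\kappa'$, and $\Cc$ omits a free block.} By Lemma~\ref{lem:input}, the right side of \eqref{eq:mass} is at most $Q^{\varphi(|\Cc|)n}-1$. If $\varphi=0$, this is zero. If $\varphi\ne0$, no view is isolated, so each block of $\Cc$ contains a helper. By \eqref{eq:slots} and \eqref{eq:lpa},
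\[
2|\Ic(\Cc)|\ge|\Cc|\varphi(1)n+2\ge\varphi(|\Cc|)n+2 .
\]
Each such support contributes at most $cQ^{-2}$.

\emph{Case 3: $|\Ic(\Cc)|<\kappa'$, and $\Cc$ is the set of all free blocks.} The view is then critical, and the users in $\Cc$ are $\Hc\setminus\Tc$. Applying Lemma~\ref{lem:input} to $f_\omega-1$ of the blocks bounds the right side of \eqref{eq:mass} by $Q^{(1+\varphi(f_\omega-1))n}$. By \eqref{eq:slots} and \eqref{eq:lpb},
\[
2|\Ic(\Cc)|\ge\big(1+\varphi(f_\omega-1)\big)n+2 .
\]
This support also contributes at most $cQ^{-2}$.

There are at most $2^K-1$ nonempty supports. Hence \eqref{eq:fourier} is at most $2^KcQ^{-2}/\ln q$, which proves \eqref{eq:leak}.

\textbf{Security of the scheme for Theorem~\ref{thm:3}.} Here every user is keyed as a protected user, so the argument above applies with $\Tc_{\rm p}=\Tc$, $\Tc_{\rm h}=\emptyset$ and $\kappa'=\kappa$. Every block contains a user, so only Case 1 occurs.

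Put $H_0=H_P(A_{\Pi_\omega}|W_{\Sc\cup\Tc^+})$. Let $\Ec$ be the event that the realized block sums have conditional probability at most $q^{-(H_0-\gamma)L}$ given $W_{\Sc\cup\Tc^+}$. This event depends only on $W$, and Hoeffding's inequality gives $\Pr(\Ec^c)\le e^{-\Omega(L)}$. Conditioned on $\Ec$, the block sums have guessing probability at most $2q^{-(H_0-\gamma)L}$ for large $L$. The right side of \eqref{eq:mass} for $\Pi^*$ is then at most $2Q^{rn}$.

Since $2\kappa\ge rn+2$, the bound \eqref{eq:fourier} gives $H(M|W_{\Sc\cup\Tc^+},\Ec)\ge|\Pi^*|L-2cQ^{-2}/\ln q$. Also $H(M|W_{\Sc\cup\Tc^+})\ge\Pr(\Ec)H(M|W_{\Sc\cup\Tc^+},\Ec)$. By \eqref{eq:gap}, the leakage is at most $2cQ^{-2}/\ln q+KL\Pr(\Ec^c)$, which tends to zero. Letting $n\to\infty$ and $\gamma\to0$ completes the proof of Theorem~\ref{thm:3}.

\section{Conclusion}

We determined the rate region of HSA with heterogeneous security and arbitrary collusion when the inputs are constrained only by a min-entropy profile. Input entropy can replace key even when the inputs are correlated and their distribution is unknown. Once the profile is nonzero, however, this requires both nonlinear keys and a small positive leakage.

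\subsection{Future Work}
Three questions remain. First, our profiles treat all users alike. With user-dependent guarantees, the key that a helper needs may depend on the coalition, and the chain-rule argument need not be tight. The same difficulty causes the gap in Theorem~\ref{thm:3} when helpers collude. Second, Theorem~\ref{thm:3} assumes messages of exactly $L$ symbols, and we do not know the optimal tradeoff between communication and key for a known source. Third, the constant in \eqref{eq:leak} is large, and the best key length for a given finite $L$ and a given leakage is open.

\end{document}
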